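# Local Decoding Solves Multi-Channel Blind Super-Resolution up to One Spike per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-channel sparse blind deconvolution asks for an unknown filter and several sparse inputs, given their convolutions. Shi and Chi posed the super-resolution version of this problem, in which the inputs lie on a finer grid than the outputs and no inverse filter exists. We determine its sharp threshold for Bernoulli–Gaussian inputs. Consider a grid with $N$ sites in any fixed dimension, and a filter whose spectrum is nonzero on a known open set of measure $\beta$ and is otherwise arbitrary. At every spike density $\theta<\beta$, we recover the filter and all inputs exactly from $N\,\mathrm{polylog}\,N$ channels in $N^{4+o(1)}$ operations. If only a fraction $\beta$ of the frequencies is retained, recovery is impossible for $\theta>\beta$. Thus $n$ low-pass samples per channel resolve nearly $n$ spikes, twice the limit of Prony's method for a known filter. When the filter is known, our decoder needs one channel, finds the support in almost linear time, and is stable under noise. The main tool is a quantitative interpolation theorem for Bernoulli sets that holds for every passband.

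## 1 Introduction

Microscopes, seismic sensors and radar receivers record point-like events only after blurring them. The blur is often unknown, and it usually removes the high frequencies altogether. If many recordings share the same blur, one may hope to calibrate the instrument and restore the missing frequencies from the recordings alone. This paper determines how many events per recording can be tolerated.

Let $G=\mathbb Z_D^d$ be a periodic grid with $N=D^d$ sites. We observe the circular convolutions
$$y_i=g\circledast x_i,\qquad i=1,\dots,p,\tag{1}$$
where the filter $g\in\mathbb R^G$ and the sparse inputs $x_i\in\mathbb R^G$ are unknown. They can be identified only up to a common shift and scale.

### 1.1 Deconvolution without an Inverse Filter

If the discrete Fourier transform (DFT) $\hat g$ has no zeros, one can search for an inverse filter that makes every output sparse [1–4]. In the last section of [1], Shi and Chi pose the model
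$$y_i=F_{n\times n}^{\mathsf H}\operatorname{diag}(\hat g)\,F_{n\times D}\,x_i,\qquad D\ge n,\tag{2}$$
where $F_{n\times D}$ is an oversampled DFT matrix. They point out that their method does not apply to it. We take $n$ odd and index the rows by the frequencies $|k|<n/2$, so that each channel carries $n$ real numbers. Then (2) is equivalent to (1) with $d=1$ and a filter that vanishes at all other frequencies.

This problem is difficult even when $g$ is known. A random input of constant density contains long runs of adjacent spikes, so guarantees based on separation [5] do not apply. Prony's method handles fewer than $n/2$ spikes. No method handles more for every input, because any $n+1$ columns of $F_{n\times D}$ are dependent. With random amplitudes, an exhaustive search over supports succeeds up to $n-1$ spikes, but takes exponential time.

We therefore ask: *can an efficient algorithm approach one spike per sample, and can it do so without knowing the filter?*

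### 1.2 Random Interpolation and Local Decoding

Both answers are positive, in every dimension and for every passband.

**Theorem 1 (Informal).** *Suppose that the inputs are Bernoulli–Gaussian with density $\theta$, and that $\hat g$ is nonzero on a known open set of frequencies of measure greater than $\theta$. Then $g$ and all inputs can be recovered exactly, with high probability and in polynomial time, from $N\,\mathrm{polylog}\,N$ channels. The condition on $\theta$ is sharp.*

The reason is that band-limited measurements can be localized in space. We show that, with high probability, the value of a random input at one site can be read by a band-limited test function of moderate norm that vanishes at all the other spikes. Such test functions also expose any incorrect guess of the support. The exhaustive search can therefore be confined to small windows. This local search tolerates a roughly calibrated filter, and the supports it finds determine the filter through a convex program.

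### 1.3 Paper Organization and Notation

Section 2 states the results and compares them with earlier ones. Section 3 describes the algorithms and outlines the analysis. Sections 4 and 5 discuss related work and open questions. The appendices contain the proofs.

We identify $G$ with the integer points of $(-D/2,D/2]^d$. We write $|t|$ for the $\ell_\infty$ norm, $Q_R=\{t\in G:|t|\le R\}$, and $\mathcal S_jf=f(\cdot-j)$. The DFT is $\hat f(k)=\sum_tf(t)e^{-2\pi\mathrm i k\cdot t/D}$. The *spectrum* of $f$ is $\{k/D:\hat f(k)\ne0\}$, and the spectrum of a pointwise product lies in the sum of the spectra. Unmarked norms are Euclidean or operator norms.

The *width* of $U\subset G$ is the least $s$ such that $U\subset V_1\times\dots\times V_d$ with all $|V_i|\le s$. Width is translation invariant, subadditive, and at most $|U|$. Running times count arithmetic operations on real numbers.

## 2 Main Results

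**Definition 1 (Bernoulli–Gaussian model).** We write $x\sim\mathrm{BG}(\theta)$ if the support $S$ of $x$ contains each site independently with probability $\theta$, and the entries on $S$ are independent standard Gaussians. The inputs in (1) are independent with this law.

**Definition 2 (Passband).** A passband is an open set $\Omega=-\Omega\subset(-\frac12,\frac12)^d$, with Lebesgue measure $|\Omega|$. A filter $g$ *passes* $\Omega$ if $\hat g(k)\ne0$ whenever $k/D\in\Omega$.

Except in the converse statements, $d$, $\Omega$ and $0<\theta<|\Omega|$ are fixed and known, and $D$ is sufficiently large. Positive constants $c,C,\dots$ depend only on $(d,\Omega,\theta)$, and never on $g$.

Choose a finite union of closed cubes $\Omega_0=-\Omega_0$ with $|\Omega_0|>\theta$, and a number $\epsilon\in(0,1)$, such that the sets $\Omega_j=\Omega_0+[-j\epsilon,j\epsilon]^d$ satisfy
$$\Omega_5\subset\Omega\cap\{\xi:\xi_1\ne0\}.$$
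This is possible because the set on the right is open and has measure $|\Omega|$. Let $\mathcal B_j$ be the space of real functions on $G$ with spectrum in $\Omega_j$.

### 2.1 Geometry of Random Supports

The cost of isolating a site $j$ from a set $U$ is
$$\Lambda_j(U)=\min\{\|f\|:\ f\in\mathcal B_1,\ f(j)=1,\ f=0\text{ on }U\setminus\{j\}\},\tag{3}$$
with $\min\emptyset=\infty$. It increases with $U$.

**Theorem 2 (Random interpolation).** *Let $S$ be a Bernoulli($\theta$) subset of $G$, let $j\in G$, and let $1\le s\le\epsilon D/2$ be an integer. With probability at least $1-Ce^{-cs}$,*
$$\Lambda_j(S\cup U)\le e^{C_0s}\quad\text{for every set }U\text{ of width at most }s.$$

The bound does not depend on the size of the grid.

### 2.2 Recovery Guarantees

**Theorem 3 (Known filter).** *Let $g$ be a known filter that passes $\Omega$, and let $x\sim\mathrm{BG}(\theta)$.*

*(a) Given $y=g\circledast x$, an algorithm using $N^{1+o(1)}$ operations finds the support of $x$ with probability at least $1-N^{-10}$. On the same event, $x$ is the only vector with this support that produces $y$.*

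*(b) Suppose that $|\hat g(k)|\ge1$ for $k/D\in\Omega$. Let $y=g\circledast x+e$, where $e$ may depend on $x$ and $\mathbb E\|e\|^2\le\sigma^2N$ for a known $\sigma\in[1/N,1]$. Then $\exp(C\log^{d+1}(2/\sigma))\,N\log N$ operations produce an estimate with*
$$\mathbb E\|\tilde x-x\|^2\le C\sigma^cN.$$

For an unknown filter we use the following procedure, whose steps are specified in Section 3.

> **Algorithm 1.** Split the channels into three equal batches.
>
> 1. From the first two batches, compute a rough equalizer $h_0$ (Proposition 4).
> 2. For each channel of the third batch, apply the local decoder to $h_0\circledast y_i$.
> 3. Solve the convex program (9) to obtain an accurate equalizer $h_1$.
> 4. For every channel, apply the exact decoder to $h_1\circledast y_i$.
> 5. Solve the linear system (10) for the inputs $\tilde x_i$. Obtain $\tilde g$ by dividing the DFT of $y_1$ by that of $\tilde x_1$.

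**Theorem 4 (Unknown filter).** *There is a constant $C_1$ with the following property. Let $g$ be any filter that passes $\Omega$, and let $p=3\lceil N\log^{C_1}N\rceil$. With probability at least $1-N^{-5}$, Algorithm 1 uses $N^{4+o(1)}$ operations and returns*
$$\tilde g=a^{-1}\mathcal S_jg,\qquad \tilde x_i=a\,\mathcal S_{-j}x_i\quad(i=1,\dots,p)$$
*for some $a\ne0$ and $j\in G$.*

The filter need not be smooth, short or well conditioned, and it need not lie in a known low-dimensional subspace. The density condition cannot be relaxed.

**Proposition 1 (Converse).** *Suppose that $\hat g$ has at most $n$ nonzero entries, where $n\le(\theta-\delta)N$ for a fixed $\delta>0$. Even if $g$ and the support of $x_1$ are revealed, every estimator has $\mathbb E\|\tilde x_1-x_1\|^2\ge\delta N$. For large $N$, its probability of recovering $x_1$ up to shift and scale is at most $e^{-\delta^2N}$, whatever the value of $p$.*

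**Corollary 1 (The threshold for model (2)).** *Let $n/D\to\beta\in(0,1]$, and suppose that the $n$ retained entries of $\hat g$ are nonzero. If $\theta<\beta$, the filter and inputs are recovered exactly, up to shift and scale, in polynomial time from $n\,\mathrm{polylog}\,n$ channels, with probability tending to one. If $\theta>\beta$, the success probability of every method tends to zero.*

### 2.3 Comparisons to Existing Approaches

The methods of [1–4] require an invertible filter. At constant density and condition number, Shi and Chi [1] obtain approximate recovery from about $N^{4.5}$ channels, and Qu, Li and Zhu [3] obtain exact recovery from about $N^5$. Both assume $\theta<1/3$. Taking $\Omega=(-\frac12,\frac12)$ in Theorem 4 covers their setting for every fixed $\theta<1$, although with a much more elaborate algorithm.

The efficient blind super-resolution methods that we know of place the filter in a known low-dimensional subspace [6,7], or require the channels to share their source locations [8]. Shared supports are also used in [9]. The results of [10] concern identifiability. We know of no earlier polynomial-time guarantee for (2) with $\beta<1$, an unrestricted filter, and independent supports of constant density.

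For a known ideal low-pass filter, Donoho [11] proved stability below half the Nyquist density. Convex programs succeed for separated spikes [5] or for positive spikes [12].

In one dimension, the noiseless low-pass problem with a known filter is syndrome decoding of a complex Reed–Solomon code. Its Johnson radius [13] corresponds to $\theta=1-\sqrt{1-\beta}$. Recent algebraic list decoders reach capacity over prime fields [14,15]. A version of them over $\mathbb C$ would solve this special case of Theorem 3(a) in polynomial time, and we claim no priority for that case. Those results do not address additive noise, other passbands, or an unknown filter.

## 3 Overview of the Analysis

### 3.1 Proof Outline of Theorem 2

We first show that interpolation is cheap with some positive probability. We then use a little extra bandwidth to bring that probability close to one. The extra bandwidth is spent on the following multipliers.

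**Lemma 1 (Multipliers).** *There are real functions with spectrum in $[-\epsilon,\epsilon]^d$ as follows.*

*(a) For each integer $R\ge C$, there is $\omega_R$ with $\hat\omega_R\ge0$, $\omega_R(0)=\|\omega_R\|_\infty=1$, $\|\omega_R\|_1\le(4R)^d$, and $\sum_{|t|>R}|\omega_R(t)|\le e^{-\epsilon R/2}$.*

*(b) For each set $U$ of width at most $s\le\epsilon D$, there is $\chi$ with $\chi(0)=1$, $\chi=0$ on $U\setminus\{0\}$, and $\|\chi\|_\infty\le(2e/\epsilon)^{2ds}$.*

Fix $\theta'\in(\theta,|\Omega_0|)$, and let $\mathbb P_\theta$ be the law of a Bernoulli($\theta$) set.

**Lemma 2 (Dimension count).** *There is a family $\mathcal H$ with $\mathbb P_{\theta'}(\mathcal H)\ge c$ such that every $H\in\mathcal H$ admits $f\in\mathcal B_0$ with $f(0)=1$, $f|_H=0$ and $\|f\|\le C$.*

**Lemma 3 (Few deletions suffice).** *If $|F\setminus H|\ge s$ for all $F\in\mathcal F$ and $H\in\mathcal H$, then $\mathbb P_\theta(\mathcal F)\,\mathbb P_{\theta'}(\mathcal H)\le e^{-4(\theta'-\theta)s}$.*

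Hence $S$ is contained in a member of $\mathcal H$ apart from a few points, and Lemma 1(b) removes those points. The details are in Appendix B.

### 3.2 Proof Outline of Theorem 3

Both decoders operate on a *view* of $x$, by which we mean a vector
$$z=a(x+w)+o,\qquad a\in[\tfrac12,2],\quad o\perp\mathcal B_2.\tag{4}$$
The scale $a$, the noise $w$ and the out-of-band part $o$ are unknown.

For $U\subset j+Q_R$ with $\Lambda_j(U)<\infty$, let $I_{j,U}$ be the minimizer in (3). The *probe* of $(j,U)$ with radius $R$ is the product $\psi=I_{j,U}\cdot\mathcal S_j\omega_R\in\mathcal B_2$. It satisfies $|\psi|\le\Lambda_j(U)|\mathcal S_j\omega_R|$ and $\|\psi\|\le\Lambda_j(U)$. Put
$$\nu_R(j)=\sum_t|\omega_R(t-j)w(t)|+\sum_{|t-j|>R}|\omega_R(t-j)x(t)|.\tag{5}$$
Then
$$\Big|a^{-1}\langle\psi,z\rangle-\sum_{|t-j|\le R}\psi(t)x(t)\Big|\le\Lambda_j(U)\,\nu_R(j).\tag{6}$$
The sum in (6) equals $x(j)$ whenever $U\supset S\cap(j+Q_R)$.

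**The local decoder.** Fix an integer $\ell$ with $C\le\ell\le\sqrt D$, and set
$$\tau=e^{-\epsilon\ell/8},\qquad A=\lceil2d\log_2\ell\rceil,\qquad W=Q_{A\ell},\qquad q=\lceil32C_0/\epsilon\rceil.$$
For $T\subset W$, let
$$U_j(T)=\big(T\cap(j+Q_\ell)\big)\cup\big(j+(q\mathbb Z^d\cap Q_\ell)\big),$$
and let $\psi_{j,T}$ be the probe of $(j,U_j(T))$ with radius $\ell$. Call $T$ *admissible* if
$$\Lambda_j(U_j(T))\le1/\tau\quad\text{and}\quad|\langle\psi_{j,T},z\rangle|\le2\tau\qquad\text{for all }j\in Q_{(A-1)\ell}\setminus T.$$
In words, each omitted site must appear empty to a cheap probe. The set $W$ itself is always admissible.

The decoder finds, by enumeration, an admissible $T$ that minimizes $\sum_{b=1}^A2^{-b}|T\cap Q_{b\ell}|$. It declares a spike at the origin if $0\in T$. It reports the value $\langle\psi_{0,T},z\rangle$, or zero if this probe does not exist. Other sites are treated by translation.

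**Proposition 2 (Local decoding).** *There are events $\mathcal E_t$, each depending only on the entries of $x$ in $t+W$, with $\mathbb P(\mathcal E_t^c)\le e^{-c\ell}$ and the following property. If $\mathcal E_t$ holds and $\nu_\ell\le\tau^2$ on $t+W$, then site $t$ is classified correctly and the reported value is within $a\tau$ of $ax(t)$. Decoding all sites takes $2^{O(|W|)}N\log N$ operations.*

**The exact decoder.** From now on let $L=\lceil\log^3N\rceil$. Run the local decoder with $\ell=\lceil(\log\log N)^2\rceil$, and call its support estimate $\tilde S$. A *patch* at $t$ is a union of at most $m_0=\lceil C\ell^{-1}\log N\rceil$ cubes $j+Q_{2A\ell}$ with $j\in t+Q_L$.

Declare $t$ empty if and only if there is a patch $E$ with the following property: for every patch $E'$, the probe $\psi$ of
$$\big(t,\ (\tilde S\cup E\cup E')\cap(t+Q_L)\big)$$
with radius $L$ exists and satisfies $|\langle\psi,z\rangle|\le N^{-13}$.

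**Proposition 3 (Exact decoding).** *Let $\Gamma=\exp(C_0\lceil\log^{3/2}N\rceil)$. With probability at least $1-N^{-10}$, we have $\|x\|_\infty\le\log N$ and $\max_j\Lambda_j(S)\le\Gamma$, and the exact decoder returns $S$ from every view with $\|w\|_\infty\le e^{-\log^2N}$. It uses $N^{1+o(1)}$ operations.*

Both propositions and Theorem 3 are proved in Appendix C.

### 3.3 Proof Outline of Theorem 4

Let $M=2^J$ satisfy $\epsilon D/2<M\le\epsilon D$. Let $K^+$ be the union of those cubes $Mv+\{0,\dots,M-1\}^d$, $v\in\mathbb Z^d$, that contain a frequency $k$ with $k/D\in\Omega_4$ and $k_1>0$. There are $O(1)$ such cubes. They lie in $D\Omega_5$, and their first coordinates lie in $(0,D/2)$. Put $K=K^+\cup(-K^+)$, and define $u_\star$ by $\hat u_\star=1_K$.

**Proposition 4 (Initialization).** *Let $\eta=\log^{-C_2}N$ for any fixed $C_2>0$, and let $C_1$ be large enough in terms of $C_2$. From the first two batches, $N^{3+o(1)}$ operations produce a real filter $h_0$ with $\hat h_0$ supported on $K$. With probability at least $1-N^{-10}$, the filter $u_0=h_0\circledast g$ satisfies*
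$$\tfrac12\le|\hat u_0|\le2\ \text{ on }K,\qquad\min_{j,\pm}\|u_0\pm\mathcal S_ju_\star\|\le\eta.$$

Condition on the first two batches and on this event. Apply a signed shift to $g$ and the opposite one to the inputs, so that $\|u_0-u_\star\|\le\eta$. The inputs of the third batch remain independent and $\mathrm{BG}(\theta)$.

Now $h_0\circledast y_i$ is a view of $x_i$ with $a=1$ and $w=(u_0-u_\star)\circledast x_i$. Let $\tilde S_i$ be the output of the local decoder on this view, with $\ell=\lfloor(2/\epsilon)\log(1/\eta)\rfloor$.

Next we define a loss that measures how well a proposed support explains an equalized output. Put $\mu=e^{-\epsilon L/2}$. Let $\phi$ be the product of $\omega_L$ and the function whose DFT is the indicator of $D\Omega_3$. By Lemma 1,
$$\phi\in\mathcal B_4,\qquad0\le\hat\phi\le1,\qquad\hat\phi=1\text{ on }D\Omega_2,\qquad\phi(0)\ge\theta,\qquad|\phi|\le|\omega_L|.$$
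For $T\subset G$ and $F\in\mathbb R^G$, define
$$r_T(F)^2=\min_{\operatorname{supp}v\subset T\cap Q_{4L}}\ \|1_{Q_{3L}}(F-\phi\circledast v)\|^2+\mu^2\|v\|^2.\tag{7}$$
This is a positive semidefinite quadratic form in $F$, and it decreases as $T$ grows. Moreover,
$$r_T(F)\le\|1_{Q_{3L}}F\|,\qquad r_T(\phi\circledast v)\le\mu\|v\|\ \text{ if }\operatorname{supp}v\subset T.\tag{8}$$
For the second bound, use $v1_{Q_{4L}}$ in (7) and apply Young's inequality to the tail of $\phi$, whose $\ell_1$ norm is at most $\mu$.

Step 3 of the algorithm solves the following program, to additive accuracy $\mu$, over real $h$ with $\hat h$ supported on $K$:
$$\min_h\ \frac3p\sum_{i\in\text{batch }3}r_{\tilde S_i}(h\circledast y_i)\quad\text{s.t.}\quad\frac1N\sum_{k\in K}\frac{\hat h(k)}{\hat h_0(k)}=\phi(0),\quad\sum_{k\in K}\Big|\frac{\hat h(k)}{\hat h_0(k)}\Big|^2\le16N.\tag{9}$$
In terms of $f=h\circledast g$, the equality constraint reads $\Theta(f)=\phi(0)$, where $\Theta(f)=N^{-1}\sum_K\hat f(k)/\hat u_0(k)$. Let $\mathcal V$ be the space of real $f$ with $\hat f$ supported on $K$ and $\Theta(f)=0$.

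**Lemma 4 (Population loss).** *For every $f\in\mathbb R^G$ and $x\sim\mathrm{BG}(\theta)$,*
$$\|f\|^2\le L^C\big(f(0)^2+\mathbb E\,r_S(f\circledast x)^2\big).$$

Some of the decoded supports are wrong. Put $\varepsilon_i=1$ if $\tilde S_i$ agrees with $S_i=\operatorname{supp}x_i$ on $Q_{4L}$, and $\varepsilon_i=-1$ otherwise. The next proposition says that the correct channels outweigh the others in every direction.

**Proposition 5 (Empirical loss).** *There is $\lambda=L^{-C}$ such that, if $C_2$ and then $C_1$ are large enough, with probability at least $1-N^{-10}$,*
$$H(f):=\frac3p\sum_{i\in\text{batch }3}\varepsilon_i\,r_{\tilde S_i}(f\circledast x_i)\ge\lambda\|f\|\qquad\text{for all }f\in\mathcal V.$$

It follows that the output $h_1$ of (9) is accurate enough for the exact decoder. Once the supports are known, Step 5 solves the linear system
$$h\circledast y_i=\phi\circledast\tilde x_i,\qquad\operatorname{supp}\tilde x_i\subset S_i\qquad(i=1,\dots,p),\tag{10}$$
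with $\hat h$ supported on $K$ and with the equality constraint of (9). The proofs are in Appendix D.

## 4 Further Related Work

**Compressed sensing at the information limit.** Wu and Verdú [16] showed that the information dimension, here $\theta$, is the optimal rate of linear measurements when computation is unrestricted. Efficient recovery at this rate is achieved by specially designed, spatially coupled random matrices [17,18]. There is empirical evidence for a Gabor analogue [19]. Theorem 3 attains the same rate with an ordinary deterministic filter.

**Interpolation.** Landau [20] proved that the measure of the spectrum bounds the density of an interpolation set. For general spectra, low density alone is not sufficient [21]. Completeness of random exponentials is studied in [22] and its references. Our proof of Lemma 3 uses Marton's coupling method [23]. Giving up a little rate to gain reliability is in the spirit of nesting arguments for Reed–Muller codes [24], and the two-level decoder is modeled on concatenation [25].

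**Higher-order statistics.** The initialization builds on phase estimation from higher-order spectra [26] and on cumulant maximization [27]. Its first step is the preconditioning used in [1–3]. Refining a rough equalizer by a convex program also appears in [3].

## 5 Discussions

For Bernoulli–Gaussian inputs, neither ignorance of the filter nor the requirement of polynomial time lowers the recoverable density. Several questions remain open.

- *Practical algorithms.* The constants in the local search are very large. Our results concern the asymptotic threshold, and we report no experiments.
- *Growing oversampling.* The ratio $D/n$ is arbitrary but bounded. We have not tracked how the constants depend on it.
- *Fewer channels.* We do not claim that $N\,\mathrm{polylog}\,N$ channels are necessary.
- *Noise.* Stability is proved for a known filter, with an unspecified exponent. Theorem 4 assumes exact data.

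## A Prerequisites

**Fact 1 ([28]).** For $x\sim\mathrm{BG}(\theta)$ and fixed $v$, the variable $\langle v,x\rangle$ has sub-Gaussian norm at most $C\|v\|$. In particular, $\mathbb P(\|x\|_\infty>\log N)\le N^{-20}$. An average of $p$ i.i.d. variables of sub-Gaussian norm at most $B$ deviates from its mean by more than $t$ with probability at most $2e^{-cpt^2/B^2}$.

**Fact 2 (Marcinkiewicz–Zygmund and Markov inequalities).** An average of $p$ i.i.d. variables deviates from its mean by more than $\rho$ with probability at most $C'(p\rho^2)^{-20}$. Here $C'$ depends only on their 40th moment.

**Fact 3 (Matrix Bernstein inequality [29]).** Let $v_i\in\mathbb C^m$ be i.i.d., with $\|v_i\|^2\le B$ and $\|\mathbb Ev_iv_i^{\mathsf H}\|\le C$. For $0<\rho\le1$,
$$\mathbb P\Big(\Big\|\frac1p\sum_{i=1}^pv_iv_i^{\mathsf H}-\mathbb Ev_1v_1^{\mathsf H}\Big\|>\rho\Big)\le2me^{-cp\rho^2/B}.$$

**Fact 4 (Wedin's theorem [30]).** Let $\gamma\in\mathbb C^m$ have entries of modulus one, and suppose that $\|B-bI-\gamma\gamma^{\mathsf H}/m\|\le\rho$ for some $b\ge0$. Rescale each entry of a leading left singular vector of $B$ to modulus one. The result $\tilde\gamma$ satisfies $\|\tilde\gamma-\zeta\gamma\|^2\le C\rho^2m$ for some $|\zeta|=1$. The rescaling is harmless because $|z/|z|-z'|\le2|z-z'|$ when $|z'|=1$.

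**Fact 5 (Ellipsoid method [31]).** A convex function with values in $[0,B]$ on a ball in $\mathbb R^m$ can be minimized over that ball to accuracy $\mu$ in $O(m^2\log(2+B/\mu))$ iterations. Each iteration needs one value, one subgradient and $O(m^2)$ further operations.

## B Proofs for Section 3.1

### B.1 Proof of Lemma 1

(a) Put $m=\lfloor\epsilon R\rfloor\ge2$ and $b=\lfloor\epsilon D/m\rfloor$. On $\mathbb Z_D$, let
$$\delta(t)=\frac1{2b+1}\sum_{|k|\le b}e^{2\pi\mathrm ikt/D}.$$
Since $2b+1\ge D/R$, we have $|\delta(t)|\le\min\{1,R/(2|t|)\}$. Hence $\sum_{|t|>R}|\delta(t)|^m\le2^{1-m}R$ and $\sum_t|\delta(t)|^m\le4R$.

Take $\omega_R(t)=\prod_i\delta(t_i)^m$. Its tail sum is at most $d\,2^{1-m}R(4R)^{d-1}$, which is at most $e^{-\epsilon R/2}$ for large $R$. The other properties are immediate.

(b) By taking a product over coordinates, it suffices to treat $d=1$. For $u\in U\setminus\{0\}$, let $b=\lfloor\min\{\epsilon D/s,\ D/(2|u|)\}\rfloor\ge1$ and
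$$\chi_u(t)=\frac{\cos(2\pi bt/D)-\cos(2\pi bu/D)}{1-\cos(2\pi bu/D)}.$$
This function has spectrum in $[-\epsilon/s,\epsilon/s]$, equals one at $0$, and vanishes at $u$. Also $\|\chi_u\|_\infty\le\sin^{-2}(\pi b|u|/D)$, and
$$\sin(\pi b|u|/D)\ge2b|u|/D\ge\min\{\epsilon|u|/s,\ 1/2\}.$$
Order the points by absolute value. The $j$th has $|u|\ge j/2$, so its factor is bounded by $(2s/(\epsilon j))^2$. Therefore $\chi=\prod_u\chi_u$ is bounded by $((2s/\epsilon)^s/s!)^2\le(2e/\epsilon)^{2s}$. ∎

### B.2 Proof of Lemma 2

Let $H\sim\mathbb P_{\theta'}$, and let $\Pi$ be the orthogonal projector onto $\{f\in\mathcal B_0:f|_H=0\}$. Its trace is at least $\dim\mathcal B_0-|H|$, and $\dim\mathcal B_0=(|\Omega_0|+o(1))N$. Translation invariance gives
$$\mathbb E\,\Pi(0,0)=N^{-1}\mathbb E\operatorname{tr}\Pi\ge2c.$$
Since $\Pi(0,0)\le1$, the event $\mathcal H=\{\Pi(0,0)\ge c\}$ has probability at least $c$. On this event take $f=\Pi(\cdot,0)/\Pi(0,0)$. Then $f(0)=1$ and $\|f\|^2=1/\Pi(0,0)\le1/c$. ∎

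### B.3 Proof of Lemma 3

Assume that both families are nonempty. Generate $F\sim\mathbb P_\theta(\cdot\mid\mathcal F)$ and $H\sim\mathbb P_{\theta'}(\cdot\mid\mathcal H)$ one site at a time, using a common uniform variable at each site. Let $a_j$ and $b_j$ be the conditional probabilities that $j\in F$ and $j\in H$, each given the earlier sites of its own set. Then $j\in F\setminus H$ with conditional probability $(a_j-b_j)_+$.

Put $\delta=\theta'-\theta$, and let $\mathrm{kl}$ denote binary relative entropy. Pinsker's inequality gives
$$4\delta(a_j-b_j)_+\le(a_j-b_j+\delta)^2\le2(a_j-\theta)^2+2(\theta'-b_j)^2\le\mathrm{kl}(a_j,\theta)+\mathrm{kl}(b_j,\theta').$$
Take expectations, sum over $j$, and use the chain rule for relative entropy:
$$4\delta s\le4\delta\,\mathbb E|F\setminus H|\le\log\frac1{\mathbb P_\theta(\mathcal F)}+\log\frac1{\mathbb P_{\theta'}(\mathcal H)}.\qquad∎$$

### B.4 Proof of Theorem 2

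By translation, take $j=0$. Let $\mathcal F$ consist of the sets $F$ with $|F\setminus H|\ge s$ for every $H\in\mathcal H$. Lemmas 2 and 3 give $\mathbb P(S\in\mathcal F)\le Ce^{-cs}$.

If $S\notin\mathcal F$, choose $H\in\mathcal H$ with $|S\setminus H|<s$, and let $f$ be its function from Lemma 2. The set $(S\setminus H)\cup U$ has width at most $2s$. Let $\chi$ be its multiplier from Lemma 1(b). Then $f\chi\in\mathcal B_1$ equals one at $0$, vanishes on $(S\cup U)\setminus\{0\}$, and has norm at most $e^{C_0s}$. ∎

## C Proofs for Section 3.2

We first explain how probes are evaluated. The minimizer $I_{j,U}$ is a linear combination of the reproducing kernels of $\mathcal B_1$ at the points of $U\cup\{j\}$. Its existence, coefficients and norm are determined by a Gram system of size at most $|Q_R|$. The inner products of $z$ with the windowed kernels can be precomputed for all $j$ by $O(|Q_R|)$ fast Fourier transforms. After that, each probe costs $O(|Q_R|^3)$ operations.

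### C.1 Proof of Proposition 2

By translation, take $t=0$. Write $Z_{j,T}=\sum_{|t-j|\le\ell}\psi_{j,T}(t)x(t)$.

Consider a pair $(b,T)$ with $1\le b<A$ and $T\subset Q_{(b+1)\ell}$. Let $P=(S\cap Q_{b\ell})\setminus T$ be its set of missed spikes. Call the pair *deceptive* if

- $P\ne\emptyset$ and $|T\,\triangle\,(S\cap Q_{(b+1)\ell})|\le(2A+2)|P|$, and
- for every $j\in P$, the probe $\psi_{j,T}$ exists and $|Z_{j,T}|\le5\tau$.

Let $\mathcal E_0$ be the event that no pair is deceptive and that $\Lambda_j(U_j(S\cap W))\le1/\tau$ for all $j\in Q_{(A-1)\ell}$. It depends only on the entries of $x$ in $W$.

*Probability of $\mathcal E_0$.* The lattice part of $U_j$ has width at most $2\ell/q+1\le\lfloor\epsilon\ell/(8C_0)\rfloor$. By Theorem 2, the condition on costs fails with probability at most $C|W|e^{-c\ell}$.

Next condition on $S$, and fix a pair with $|P|=m$ whose probes exist. One residue class modulo $q$ contains a subset $P'\subset P$ of size at least $m/q^d$. For distinct $j,j'\in P'$, either $|j-j'|>\ell$ or $\psi_{j,T}(j')=0$. Thus, for $j\in P'$, the variable $Z_{j,T}$ equals $x(j)$ plus a function of the entries outside $P'$.

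Given those entries, the variables $x(j)$, $j\in P'$, are independent standard Gaussians. The pair is therefore deceptive with probability at most $(4\tau)^{m/q^d}$. For each $b$ and $m$, at most $(|W|+1)^{(2A+2)m}\le e^{Cm\log^2\ell}$ sets $T$ satisfy the first condition. So a deceptive pair exists with probability at most
$$A\sum_{m\ge1}\Big(e^{C\log^2\ell}(4\tau)^{1/q^d}\Big)^m.$$
For large $\ell$, the two failure probabilities add up to at most $e^{-c\ell}$.

*Correctness.* Assume that $\mathcal E_0$ holds and that $\nu_\ell\le\tau^2$ on $W$. By (6), the set $S\cap W$ is admissible. Also by (6), every admissible $T$ has $|Z_{j,T}|\le5\tau$ for $j\in Q_{(A-1)\ell}\setminus T$.

Let $T$ be the decoder's choice. Put $m_b=|(S\setminus T)\cap Q_{b\ell}|$ and $e_b=|(T\setminus S)\cap Q_{b\ell}|$. Minimality gives
$$\sum_b2^{-b}e_b\le\sum_b2^{-b}m_b.$$
Suppose that $T$ and $S$ differ on $Q_\ell$. Then the right side is at least $1/2$. Choose $b$ to maximize $2^{-b}m_b$. The maximum is at least $1/(2A)>2^{-A}|W|$, so $b<A$ and $m_b\ge1$.

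Maximality gives $m_{b+1}\le2m_b$, and the last display gives $e_{b+1}\le2Am_b$. Probes centered in $Q_{b\ell}$ depend only on $T\cap Q_{(b+1)\ell}$. Hence $(b,T\cap Q_{(b+1)\ell})$ is deceptive, a contradiction.

Therefore $T\cap Q_\ell=S\cap Q_\ell$, and (6) bounds the error of the reported value. The operation count follows by enumerating the subsets of $W$. ∎

### C.2 Proof of Proposition 3

Call a site $j$ *bad* if $\mathcal E_j$ fails. Each of the following statements holds with probability at least $1-2N^{-11}$.

1. All nonzero entries of $x$ have modulus in $[N^{-12},\log N]$.
2. We have $\Lambda_t(S\cup U)\le\Gamma$ for every $t$ and every $U$ of width at most $\log^{3/2}N$.
3. No cube $t+Q_L$ contains $m_0$ bad sites with pairwise distances greater than $2A\ell$.

The first follows from a union bound, and the second from Theorem 2. In the third, the events at such sites are independent, so the failure probability is at most $N(|Q_L|e^{-c\ell})^{m_0}$. Since $\log|Q_L|=o(\ell)$, this is at most $N^{-11}$ when the constant in $m_0$ is large.

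Assume all three statements, and take any view as in the proposition. At every site,
$$\nu_\ell\le(4\ell)^de^{-\log^2N}+\tau^4\log N\le\tau^2.$$
So $\tilde S$ and $S$ differ only at bad sites. Fix $t$. By statement 3, a maximal separated family of bad sites yields a patch $E_\star$ that covers all bad sites in $t+Q_L$.

For any patch $E$, the sets $\tilde S\cup E_\star\cup E$ and $S\cup E_\star\cup E$ agree on $t+Q_L$. The width of $E_\star\cup E$ is $O(A\log N)=o(\log^{3/2}N)$. By statement 2, the corresponding probe exists and has cost at most $\Gamma$. Then (6) gives
$$|\langle\psi,z\rangle-ax(t)|\le2\Gamma\big((4L)^de^{-\log^2N}+e^{-\epsilon L/2}\log N\big)\le N^{-13}.$$
If $x(t)=0$, the patch $E_\star$ passes the test against every $E'$. If $x(t)\ne0$, every patch fails against $E'=E_\star$. So the decision at $t$ is correct.

Finally, $|W|=o(\log N)$, and there are at most $(|Q_L|+1)^{m_0}=N^{o(1)}$ patches at each site. This gives the running time. ∎

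### C.3 Proof of Theorem 3

Let $\hat z(k)=\hat y(k)/\hat g(k)$ for $k/D\in\Omega$, and $\hat z(k)=0$ otherwise. This is a view with $a=1$.

(a) Here $w=0$, so Proposition 3 applies. If $v$ is supported on $S$ and $g\circledast v=0$, then $v\perp\mathcal B_1$. Since every $\Lambda_j(S)$ is finite, $v=0$.

(b) Here $\|w\|\le\|e\|$. Take $\ell=\lfloor(2/\epsilon)\log(1/\sigma)\rfloor$, so that $\sigma\le\tau^4\le C\sigma$. If $\ell$ is too small for Proposition 2, then $\sigma\ge c$ and the zero estimate suffices.

Otherwise, by Markov's inequality, the hypotheses of Proposition 2 fail at $t$ with probability at most
$$e^{-c\ell}+\tau^{-2}\sum_{j\in t+W}\mathbb E\nu_\ell(j).\tag{11}$$
The average of $\mathbb E\nu_\ell(j)$ over $j$ is at most $(4\ell)^d\sigma+\tau^4$. So the average of (11) over $t$ is at most $C\sigma^c$.

Clip the reported values to $[-\ell,\ell]$. Where the hypotheses hold, the error is at most $\tau+(|x(t)|-\ell)_+$. Elsewhere it is at most $\ell+|x(t)|$. The Cauchy–Schwarz inequality gives the claim, with a smaller $c$. The running time follows from $|W|\le C\ell^{d+1}$. ∎

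## D Proofs for Section 3.3

### D.1 Proof of Proposition 4

We need a criterion that detects when all phases are aligned with a grid point.

**Lemma 5.** *Fix an integer $r\ge4/\epsilon$. There is $C_r$ such that every real $u$ with $|\hat u|=1_K$ satisfies*
$$\min_{j,\pm}\|u\pm\mathcal S_ju_\star\|^2\le C_r\big(\|u_\star\|_{2r}^{2r}-\|u\|_{2r}^{2r}\big).$$

*Proof.* Let $P$ be the DFT of the pointwise power $u_\star^{r-1}$. Then $N^{r-2}P(k)$ counts the tuples in $K^{r-1}$ whose sum is $k$ modulo $D$.

Suppose that a nonnegative sequence is at least $B$ on an interval of length $l\ge M$. Its convolution with the indicator of an interval of length $M$ is then at least $BM/4$ on an interval of length $l+M/2$. Apply this $r-2$ times in each coordinate of one cube of $K$. Since $rM/2\ge D$, we obtain $P\ge c_r:=(\epsilon/8)^{d(r-2)}$ everywhere.

Define $v$ by $\hat v=\widehat{u^{r-1}}/P$. Then $|\hat v|\le1$, so $\|v\|\le1$. Parseval's identity gives
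$$\|uv\|^2=N^{1-2r}\sum\frac{\operatorname{Re}\prod_{i=1}^r\hat u(k_i)\overline{\hat u(k_i')}}{P(k_2+\dots+k_r)\,P(k_2'+\dots+k_r')},$$
where the sum runs over the tuples in $K^{2r}$ with $\sum k_i=\sum k_i'$ in $G$. Without the denominators, the same expression equals $\|u\|_{2r}^{2r}$.

For $u=u_\star$, every numerator is one and $v$ is the unit spike at the origin. The display then equals $\beta_K^2$, where $\beta_K=|K|/N$. Since every numerator is at most one in general, termwise subtraction gives
$$\beta_K^2-\|u\|_\infty^2\le\beta_K^2-\|uv\|^2\le c_r^{-2}\big(\|u_\star\|_{2r}^{2r}-\|u\|_{2r}^{2r}\big).$$
To finish, note that $\|u\pm\mathcal S_ju_\star\|^2=2\beta_K\pm2u(j)$ and $\beta_K\ge\theta$. ∎

We now construct $h_0$. Put $\rho=\eta^2/\log^2N$, and take $C_1$ so large that $p\rho^2\ge N\log^4N$. For $k\in K$, write $\xi_i(k)=\hat x_i(k)/\sqrt{\theta N}$ and $\gamma(k)=\hat g(k)/|\hat g(k)|$. Steps 1–4 use the first batch.

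*Step 1: magnitudes.* Let $\alpha(k)^2$ be the batch average of $|\hat y_i(k)|^2/(\theta N)$. By Facts 1 and 2, with probability at least $1-N^{-12}$, we have $\alpha(k)=(1+O(\rho))|\hat g(k)|$ for all $k\in K$.

*Step 2: phase differences.* Let $\Delta$ be $2^j$ times a coordinate vector, with $0\le j<J$. Let $K_\Delta$ be the set of $k$ such that $k$ and $k+\Delta$ lie in the same cube of $K^+$. Then $|K_\Delta|\ge cN$.

Put $v_i(k)=\xi_i(k+\Delta)\overline{\xi_i(k)}$ for $k\in K_\Delta$. An entry of $x_i$ has fourth cumulant $3\theta(1-\theta)$, so the moment–cumulant formula gives
$$\mathbb E\,v_i(k)\overline{v_i(k')}=1_{k=k'}+\frac{3(1-\theta)}{\theta N}.$$
The other two pairings vanish, because $\Delta\ne0$ and no two elements of $K^+$ sum to zero in $G$. This matrix is the identity plus a rank-one matrix whose norm lies in $[c,C]$.

By Fact 1, $\|v_i\|^2\le CN\log^2N$ outside an event of probability $N^{-20}$. Setting $v_i$ to zero on that event changes its second-moment matrix by $O(N^{-9})$, since $\mathbb E\|v_i\|^4\le CN^2$. By Fact 3, with probability at least $1-N^{-12}$, the sample matrix is within $2\rho$ of the displayed matrix for every $\Delta$.

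The observable vector with entries
$$\frac{\hat y_i(k+\Delta)\overline{\hat y_i(k)}}{\theta N\,\alpha(k+\Delta)\alpha(k)}$$
is obtained from $v_i$ by a diagonal matrix that does not depend on $i$. The entries of that matrix are $(1+O(\rho))\gamma(k+\Delta)\overline{\gamma(k)}$. Apply Fact 4 to the sample second-moment matrix of the observable vectors. This gives unimodular estimates $b_\Delta$ with
$$\frac1N\sum_{k\in K_\Delta}\big|b_\Delta(k)-\zeta_\Delta\gamma(k+\Delta)\overline{\gamma(k)}\big|^2\le C\rho^2\tag{12}$$
for some unknown unimodular constants $\zeta_\Delta$.

*Step 3: the constants $\zeta_\Delta$.* By (12), the average over $k\in K_{2\Delta}$ of $b_{2\Delta}(k)\overline{b_\Delta(k)b_\Delta(k+\Delta)}$ equals $\zeta_{2\Delta}\bar\zeta_\Delta^2+O(\rho)$. Along each axis, go from the second largest lag down to the smallest, and multiply $b_\Delta$ by a unimodular constant that makes this average positive. Now $|\zeta_{2\Delta}-\zeta_\Delta^2|\le C\rho$.

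For the analysis, let $\zeta'_\Delta=\zeta_\Delta$ at the largest lag. At each smaller lag, let $\zeta'_\Delta$ be the square root of $\zeta'_{2\Delta}$ nearest to $\zeta_\Delta$. The angles $d_\Delta$ between $\zeta_\Delta$ and $\zeta'_\Delta$ obey $d_\Delta\le(C\rho+d_{2\Delta})/2$, so all of them are $O(\rho)$.

By construction, $\zeta'_\Delta=e^{\mathrm i\vartheta\cdot\Delta}$ for a single $\vartheta\in\mathbb R^d$. Hence (12) holds with $\zeta_\Delta=1$ and with $\gamma$ replaced by $\gamma'(k)=e^{\mathrm i\vartheta\cdot k}\gamma(k)$.

*Step 4: phases within a cube.* Describe each point of a cube by the $dJ$ binary digits of its offset. Join $k'$ to $k$ by correcting these digits in a fixed order. Let $B(k,k')$ be the product of the estimates $b_\Delta$ along this path, each evaluated at the lower endpoint of its step and conjugated on downward steps.

If $k$ and $k'$ are independent and uniform, each nontrivial step uses a uniformly random edge for its digit. By (12) and the triangle inequality,
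$$\|B-\gamma'\gamma'^{\mathsf H}\|_{\mathrm F}\le CJ\rho M^d.$$
Apply Fact 4 to $B/M^d$. On each cube this gives a unimodular $\tilde\gamma$ that agrees with a constant multiple of $\gamma'$ up to root-mean-square error $CJ\rho$.

*Step 5: the remaining parameters.* Consider the real filters with $\hat h$ supported on $K$ and
$$\hat h(k)=\alpha(k)^{-1}\,\overline{\tilde\gamma(k)}\,\exp\big(\mathrm i\varphi(k)+2\pi\mathrm i\,t\cdot k/D\big),\qquad k\in K^+,$$
where $\varphi\in[0,2\pi]$ is constant on each cube and $t\in[0,1]^d$. Restrict these $O(1)$ parameters to a grid of mesh $\rho$. This leaves $\mathrm{polylog}\,N$ candidates.

For every candidate, $u=h\circledast g$ has $|\hat u|=1+O(\rho)$ on $K$. Take $t$ near the fractional part of $D\vartheta/(2\pi)$, and let $\varphi$ cancel the constants from Step 4. This shows that some candidate has $u$ within $CJ\rho$ of a shift of $u_\star$.

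The function $s\mapsto\log(1-\theta+\theta e^{-s^2/2})$ is even, analytic, bounded and nonconstant on $\mathbb R$, so it is not a polynomial. We may therefore fix $r\ge4/\epsilon$ such that the cumulant $\kappa_{2r}$ of an input entry is nonzero.

The $2r$th cumulant of $(h\circledast y_i)(0)$ is $\kappa_{2r}\|u\|_{2r}^{2r}$. Estimate it from the empirical moments of the second batch. By Fact 2, with probability at least $1-N^{-12}$, this determines $\|u\|_{2r}^{2r}$ within $C\rho$ for every candidate. Let $h_0$ be the candidate with the largest estimate of $\|u\|_{2r}^{2r}$.

The map $u\mapsto\|u\|_{2r}^{2r}$ is $C$-Lipschitz on $\{\|u\|\le2\}$. Thus $\|u_0\|_{2r}^{2r}\ge\|u_\star\|_{2r}^{2r}-CJ\rho$. Rescaling $\hat u_0$ to modulus one on $K$ moves $u_0$ by $O(\rho)$. Lemma 5 now bounds the distance from $u_0$ to a signed shift of $u_\star$ by $C\sqrt{J\rho}\le\eta$.

Forming the matrices takes $N^{3+o(1)}$ operations. Their leading singular values have constant relative gaps, so the required vectors are found to accuracy $\rho$ within the same bound. ∎

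### D.2 Proof of Lemma 4

Apply Theorem 2 with $s=\lceil C\log L\rceil$. There is $\Gamma_1=L^C$ such that the event
$$\mathcal R=\{\Lambda_i(S)\le\Gamma_1\text{ for all }i\in Q_{2L}\}$$
has probability at least $1-\theta/2$. In particular, $\mathbb P(\mathcal R\mid j\in S)\ge1/2$ for every $j$.

Work on $\mathcal R$, and fix $F\in\mathbb R^G$. For $T\subset S$, let $v_T$ be the minimizer in (7). For $i\in S\cap Q_{2L}$, let $\psi$ be the probe of $(i,S\cap(i+Q_L))$ with radius $L$. Its part outside $i+Q_L$ has norm at most $\Gamma_1\mu$.

Since $\hat\phi=1$ wherever $\hat\psi\ne0$, we have $\langle\psi,\phi\circledast v_T\rangle=\langle\psi,v_T\rangle$. This is within $\Gamma_1\mu\|v_T\|$ of $v_T(i)$. Using also $\|\phi\circledast v_T\|\le\|v_T\|$, we get
$$\big|\langle1_{Q_{3L}}\psi,F\rangle-v_T(i)\big|\le\Gamma_1\|1_{Q_{3L}}(F-\phi\circledast v_T)\|+2\Gamma_1\mu\|v_T\|\le3\Gamma_1r_T(F).$$
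Compare $T=S$ with $T=S\setminus\{i\}$, for which $v_T(i)=0$. This gives
$$|v_S(i)|\le6\Gamma_1\,r_{S\setminus\{i\}}(F).$$

Now take $F=\mathcal S_jf$, and put
$$Y_j=2r_S(F)+6\Gamma_1\sum_{i\in Q_{2L}\setminus\{j\}}r_{S\setminus\{i\}}(F).$$
For $t\in Q_L$, the sites outside $Q_{2L}$ contribute at most $\mu\|v_S\|\le r_S(F)$ to $(\phi\circledast v_S)(t)$. Hence
$$|f(t-j)-v_S(j)\phi(t-j)|\le Y_j\qquad(t\in Q_L).$$
We use this in two cases.

- If $|j|>L$, take $t=0$. Since $|v_S(j)\phi(-j)|\le r_S(F)$, we obtain $|f(-j)|\le2Y_j$.
- If $j=0$, first take $t=0$ to get $|v_S(0)|\le(|f(0)|+Y_0)/\theta$. Then $|f(t)|\le C(|f(0)|+Y_0)$ for all $t\in Q_L$.

Square these bounds on $f$ and take expectations conditional on $j\in S$. Their left sides are deterministic, and $\mathcal R$ has conditional probability at least $1/2$.

For $i\ne j$, the law of $S\setminus\{i\}$ given $j\in S$ equals the law of $S$ given $j\in S$ and $i\notin S$. Removing the condition $i\notin S$ costs a factor of at most $1/(1-\theta)$. Therefore
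$$\mathbb E[Y_j^2\mid j\in S]\le L^C\,\mathbb E[r_S(\mathcal S_jf)^2\mid j\in S].$$
Summing over $j$ completes the proof, because the independence of the Gaussian amplitudes gives
$$\mathbb E\,r_S(f\circledast x)^2=\theta\sum_j\mathbb E[r_S(\mathcal S_jf)^2\mid j\in S].\qquad∎$$

### D.3 Proof of Proposition 5

If $\hat f$ is supported on $K$, the Cauchy–Schwarz inequality gives
$$|\Theta(f)-f(0)|\le2\eta\|f\|.\tag{13}$$
Fix a unit vector $f\in\mathcal V$. Put $X=r_S(f\circledast x)$ and $Y=\|1_{Q_{3L}}(f\circledast x)\|$. Then $X\le Y$, and $Y$ has sub-Gaussian norm at most $CL^d$.

For large $C_2$, Lemma 4 and (13) give $\mathbb EX^2\ge L^{-C}$. By Hölder's inequality,
$$\mathbb EX\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge4\lambda,$$
where $\lambda=L^{-C}$ has an exponent that does not depend on $C_2$.

The view given to the local decoder has $\mathbb E|w(t)|\le\eta\le\tau^4$ at every site. By (11), $\mathbb P(\varepsilon_i=-1)\le CL^d\eta^c$. So each summand of $H(f)$ has mean at least
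$$\mathbb EX-2\,\mathbb E[Y1_{\varepsilon_i=-1}]\ge4\lambda-CL^{2d}\eta^{c/2}\ge3\lambda,$$
once $C_2$ is large.

Each summand is bounded in absolute value by its copy of $Y$. By Fact 1, $H(f)\ge2\lambda$ except with probability $2\exp(-cp\lambda^2L^{-2d})$. For large $C_1$, this bound survives a union over an $N^{-2}$-net of the unit sphere of $\mathcal V$, which can be chosen with at most $(3N^2)^N$ points.

When all $\|x_i\|_\infty\le\log N$, the function $H$ is $(N\log N)$-Lipschitz by (8). Then $H\ge\lambda$ on the whole sphere, and homogeneity gives the claim. ∎

### D.4 Proof of Theorem 4

Assume the events of Propositions 4 and 5. Assume also that $S_1\ne\emptyset$, and that the event of Proposition 3 holds for all $2N$ signed shifts of every input. Together these have probability at least $1-N^{-5}$.

*Accuracy of the convex program.* By (13), $a=\phi(0)/\Theta(\phi)=1+O(\eta)$. Since $g$ passes $\Omega$, there is a filter $h_\star$ with $\hat h_\star$ supported on $K$ and $h_\star\circledast g=a\phi$. It is feasible for (9). Write $h_1\circledast g=a\phi+e$, so that $e\in\mathcal V$.

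Compare the losses of $h_1$ and $h_\star$ by the triangle inequality.

- On a channel with $\varepsilon_i=1$, the difference is at least $r_{\tilde S_i}(e\circledast x_i)-2a\mu\|x_i\|$, by (8).
- On any other channel, the difference is at least $-r_{\tilde S_i}(e\circledast x_i)$.

Since $h_1$ is optimal to within $\mu$,
$$\mu\ge H(e)-4\mu\sqrt N\log N.$$
Proposition 5 now gives $\|e\|\le\mu N$.

*Supports.* The vector $h_1\circledast y_i$ is a view of $x_i$ with scale $a$ and noise $w=a^{-1}e\circledast x_i$. We have $\|w\|_\infty\le\mu N^2\le e^{-\log^2N}$. Proposition 3 holds for all such views simultaneously, so every $S_i$ is recovered.

*The linear system.* The choice $h=h_\star$, $\tilde x_i=ax_i$ solves (10). The difference of two solutions gives $f\in\mathcal V$ and vectors $v_i$ supported on $S_i$ with $f\circledast x_i=\phi\circledast v_i$.

Test this identity against the minimizer that defines $\Lambda_j(S_i)$. This yields $|v_i(j)|\le\Gamma\|f\circledast x_i\|$, and so $\|v_i\|\le\Gamma N^2\|f\|$. Dropping the negative terms of $H$ and using (8), we obtain
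$$\lambda\|f\|\le H(f)\le\mu\Gamma N^2\|f\|.$$
Since $\mu\Gamma N^2<\lambda$, we conclude that $f=0$ and that all $v_i=0$. Thus $\tilde x_i=ax_i$. Almost surely $\hat x_1$ has no zeros, so $\tilde g=a^{-1}g$. Undoing the signed shift made in Section 3.3 gives the stated form.

*Running time.* Steps 1, 2 and 4 of Algorithm 1 take $N^{3+o(1)}$ operations. In the variables $\hat h/\hat h_0$, the feasible set of (9) is a ball in a hyperplane, and the objective is at most $N^C$ on it. A value and a subgradient cost $N^{2+o(1)}$ operations. By Fact 5, Step 3 costs $N^{4+o(1)}$. In Step 5, eliminating each $\tilde x_i$ and adding its normal equations for $h$ costs $O(N^3)$. The total is $N^{4+o(1)}$. ∎

## E Proofs of Proposition 1 and Corollary 1

Given $g$, the other channels are independent of $x_1$. Given also $S_1$, the output $y_1$ is a linear function, of real rank at most $n$, of a standard Gaussian vector in $\mathbb R^{S_1}$. So the conditional law of $x_1$ given $y_1$ is a standard Gaussian on an affine space of dimension at least $|S_1|-n$.

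The mean squared error is therefore at least $\theta N-n\ge\delta N$. If $|S_1|\ge n+2$, the conditional law gives probability zero to the $N$ lines spanned by the shifts of any estimate. By Hoeffding's inequality, $\mathbb P(|S_1|\le n+1)\le e^{-\delta^2N}$ for large $N$. This proves Proposition 1.

For Corollary 1 with $\theta<\beta$, apply Theorem 4 with $\Omega=(-\beta'/2,\beta'/2)$ for any $\beta'\in(\theta,\beta)$. For $\theta>\beta$, apply Proposition 1 with $\delta=(\theta-\beta)/2$. ∎
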